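# On the maximal number of switchings for bimodal piecewise affine systems under the Thuan–Camlibel conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how often a bimodal piecewise affine system can switch when it satisfies the conditions of Thuan and Camlibel for uniqueness of Filippov solutions and absence of Zeno behavior. Let $n$ be the state dimension and let $L>0$ bound the Euclidean operator norms of the two system matrices. First, we construct for every even $n$ periodic solutions that switch $n$ times in a period arbitrarily close to $\pi/L$. Next, we show that these examples are extremal: for even $n$, the largest possible number of switchings in an open interval of length $T$ is exactly $n\lceil LT/\pi\rceil$. For piecewise linear systems with unique solutions and odd $n$, it is exactly $(n-1)\lceil LT/\pi\rceil$. In the remaining dimensions we determine the coefficient up to one. Finally, we prove that systems with a continuous vector field switch only $O(n+LT\log^3(n+1))$ times. A switching rate proportional to the dimension therefore requires a discontinuity.

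*Keywords:* Piecewise affine systems, Filippov solutions, Zeno behavior, average dwell time, disconjugacy.

## 1. Introduction

A bimodal piecewise affine system follows one affine differential equation on one side of a hyperplane and another on the opposite side. Relay feedback and one-sided springs lead to models of this kind. Since the mode is selected by the state, the number of switchings along a solution is not known in advance. This number governs the work of an event-driven simulation, and it enters stability criteria based on average dwell time [6].

For possibly discontinuous bimodal systems, Thuan and Camlibel [19] gave algebraic conditions under which Filippov solutions are unique and their switching times do not accumulate. For piecewise linear systems, these conditions are also necessary for uniqueness. Their conclusion about switching is qualitative: the number of switchings in a bounded interval is finite.

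In this paper, we determine how far that conclusion can be strengthened. A natural benchmark is a single linear system of dimension $n$ whose matrix has norm at most $L$. A nonzero output of such a system has $O(n+LT)$ zeros in an interval of length $T$ [20]. The dimension thus contributes only once, and the long-run rate of crossings does not depend on it.

Our main construction shows that this fails for two modes. The system in question alternates between weakly coupled oscillators and a chain of integrators. It satisfies the conditions of [19], and for even $n$ it repeats a burst of $n$ switchings roughly every $\pi/L$ time units. A matching upper bound shows that, in these dimensions, neither $n$ nor $\pi$ can be improved.

It is natural to ask whether the discontinuity of the example is essential. We show that it is: for continuous bimodal systems, the long-run rate is at most a constant times $L\log^3(n+1)$.

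Well-posedness and Zeno behavior of these systems have been studied extensively. The triangular matching condition used below goes back to [7], and Zeno behavior of well-posed bimodal linear systems was excluded in [1]. Continuous multimodal systems were treated in [2, 18]. Uniform bounds on the number of switchings originate with [17]. Closest to our question are [15, 16], which establish the existence of such bounds for classes of piecewise affine systems, including bimodal ones. To our knowledge, neither an optimal bound nor an example whose long-run rate grows with the dimension at fixed $L$ has been given before. More recently, [3] studied the switching density of time-optimal controls, where the switching function is an output of one linear system. The paper [9] studied chattering for smooth bimodal inclusions whose Lie derivatives match only up to a finite order.

Our sharp upper bound rests on classical oscillation theory. It combines Pólya's factorization [13] with the angle estimate behind Nehari's nonoscillation criteria [10]. Related bounds in terms of Frenet curvatures are surveyed in [12]. Some structure is needed here, since the zeros of a component of a general time-varying linear system cannot be bounded by the norm of its coefficients [11].

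The paper has the following structure. Section 2 describes the class of systems. Section 3 presents the extremal example and the sharp bounds, and Section 4 deals with continuous systems. The proofs are collected in Section 5, and Section 6 contains the conclusions.

## 2. Bimodal piecewise affine systems

Let $A_1,A_2\in\mathbb R^{n\times n}$, $e_1,e_2,c\in\mathbb R^n$ with $c\ne0$, and $f\in\mathbb R$. Put $y=c^Tx+f$ and consider

$$
\dot x\in\begin{cases}\{A_1x+e_1\}&\text{if }y<0,\\ \operatorname{conv}\{A_1x+e_1,\;A_2x+e_2\}&\text{if }y=0,\\ \{A_2x+e_2\}&\text{if }y>0.\end{cases}\tag{1}
$$

By a *solution* we mean a Filippov solution, that is, a locally absolutely continuous function satisfying (1) almost everywhere. The system is *linear* if $e_1=e_2=0$ and $f=0$. It is *continuous* if the two vector fields agree on the hyperplane $y=0$. Vector norms are Euclidean, matrix norms are the induced ones, and $u_j$ denotes the $j$th unit vector.

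As in [19], a time is *non-switching* for a solution if, for some $i\in\{1,2\}$, the relations $\dot x=A_ix+e_i$ and $(-1)^iy\ge0$ hold in a neighborhood of it. All other times are *switching times*. Every switching time is a zero of $y$, and every sign change of $y$ is a switching time.

The derivatives of $y$ along mode $i$ are the affine functions

$$
\eta_{i,0}(x)=c^Tx+f,\qquad \eta_{i,j}(x)=c^TA_i^{j-1}(A_ix+e_i)\quad(j\ge1).
$$

**Definition 2.1.** The system (1) is *matched* if the observability matrices of $(c^T,A_1)$ and $(c^T,A_2)$ have the same rank $r$ and the following conditions hold.

- **(M1)** There is a lower triangular matrix $M$ with positive diagonal such that $\operatorname{col}(\eta_{1,0},\dots,\eta_{1,r})=M\operatorname{col}(\eta_{2,0},\dots,\eta_{2,r})$.
- **(M2)** If $\eta_{1,0}(\xi)=\dots=\eta_{1,r}(\xi)=0$, then $A_1\xi+e_1=A_2\xi+e_2$.

These are statements 5 and 6 of [19, Theorem 3.1], with $r=h+1$.

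**Proposition 2.2** ([19, Theorems 3.1 and 4.1, Corollary 3.5]). *The solutions of a matched system are unique, and their switching times have no finite accumulation point. A linear system has unique solutions from all initial states if and only if it is matched.*

The next example shows why we restrict attention to matched systems with two modes.

**Example 2.3.** Consider a double integrator controlled by a relay with dead zone $\epsilon>0$:

$$
\dot x_1=x_2,\qquad \dot x_2=\begin{cases}1&\text{if }x_1<-\epsilon,\\0&\text{if }|x_1|<\epsilon,\\-1&\text{if }x_1>\epsilon.\end{cases}
$$

The energy $x_2^2/2+\max\{|x_1|-\epsilon,0\}$ is conserved. Solutions of zero energy are equilibria of the middle mode. All others cross the switching lines transversally with some speed $v>0$ and have period $4v+4\epsilon/v$. Hence solutions are unique and switchings do not accumulate.

However, $v=\sqrt\epsilon$ gives period $8\sqrt\epsilon$, although all three system matrices have norm one. With three affine modes there is therefore no bound in terms of $n$, $L$ and $T$. For $\epsilon=0$ we obtain a bimodal system with unique solutions that is not matched. It has arbitrarily short periods $4v$.

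## 3. Number of switchings

We begin with the extremal systems. Let $n=2m$ and $y=x_1$, and use the convention $x_{n+1}=-1$. For positive parameters $\omega_1,\dots,\omega_m$ and $\delta$, define

$$
\begin{aligned}
\text{mode 1:}\quad&\dot x_{2k-1}=\omega_kx_{2k},&&\dot x_{2k}=-\omega_kx_{2k-1}+\delta x_{2k+1},\\
\text{mode 2:}\quad&\dot x_{2k-1}=x_{2k},&&\dot x_{2k}=x_{2k+1},
\end{aligned}\qquad k=1,\dots,m.\tag{2}
$$

**Theorem 3.1.** *Let $n\ge2$ be even and let $L,\epsilon>0$. For suitable parameters and a suitable rescaling of time, (2) is a matched system with $\|A_1\|,\|A_2\|\le L$ that has a periodic solution with the following properties.*

1. *Its period is less than $\pi/L+\epsilon$.*
2. *It crosses the hyperplane exactly $n$ times per period. These crossings are transversal and lie in a time interval shorter than $\epsilon$.*

*There is also a matched linear system in $\mathbb R^{n+1}$ with the same norm bound and a solution with these properties.*

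The proof is given in Section 5.2. Along the solution, each oscillator makes almost half a turn in mode 1. A short passage through mode 2 then reverses all $m$ velocities at once. We arrange for $y$ to have a zero of order $n-2$ in the middle of this passage, and we split that zero into $n-2$ additional crossings. Small changes of the frequencies keep the orbit closed.

The following theorem, proved in Section 5.1, shows that no matched system does better.

**Theorem 3.2.** *Suppose that (1) is matched and that $\|A_1\|,\|A_2\|\le L$ with $L>0$. Then every solution has at most $r\le n$ switching times in any open interval of length $\pi/L$. If the system is linear, there are at most $r-1$.*

Let $N_n^{\rm aff}(L,T)$ be the supremum of the number of switching times in $(0,T)$, taken over all solutions of all matched systems in $\mathbb R^n$ with $\|A_1\|,\|A_2\|\le L$. Define $N_n^{\rm lin}(L,T)$ in the same way for linear systems. By Proposition 2.2, the latter covers every bimodal linear system with unique solutions.

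**Corollary 3.3.** *Let $L,T>0$ and $k=\lceil LT/\pi\rceil$. Then*

$$
2\Big\lfloor\frac n2\Big\rfloor k\le N_n^{\rm aff}(L,T)\le nk,\qquad
2\Big\lfloor\frac {n-1}2\Big\rfloor k\le N_n^{\rm lin}(L,T)\le (n-1)k.
$$

*In particular, $N_n^{\rm aff}(L,T)=nk$ for even $n$, and $N_n^{\rm lin}(L,T)=(n-1)k$ for odd $n$.*

**Proof.** Suppose that $t_1<\dots<t_{nk+1}$ are switching times in $(0,T)$. Theorem 3.2 gives $t_{j+n}-t_j\ge\pi/L$. Hence $T>k\pi/L$, a contradiction. The linear case is the same with $n-1$ in place of $n$.

For the lower bounds, choose $\epsilon$ with $(k-1)(\pi/L+\epsilon)+\epsilon<T$. After a time shift, $k$ complete bursts of the solution in Theorem 3.1 lie in $(0,T)$. For the other parity, either the lower bound is zero or we add a decoupled state with zero derivative. This preserves (M1), (M2) and the norms. ∎

Matched systems therefore have average dwell time $\pi/(nL)$, and for even $n$ no larger value is valid for the whole class. Since the crossings in Theorem 3.1 are transversal, the lower bounds on a given finite horizon are achieved on open sets of initial states. We make no claim about the stability of the periodic orbit.

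## 4. Continuous systems

Continuous systems are matched, so Theorem 3.2 applies to them. In high dimensions and over long intervals, however, a much stronger estimate holds.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If (1) is continuous and $\|A_1\|,\|A_2\|\le L$ with $L>0$, then every solution has at most*

$$
C\big(n+LT\log^3(n+1)\big)
$$

*switching times in any interval of length $T$.*

The proof is given in Section 5.3. The constant it produces is very large, and we have not tried to reduce it. Both terms are needed, apart from the logarithm: a chain of integrators can cross a hyperplane $n$ times in an arbitrarily short interval, and a harmonic oscillator crosses it at the rate $L/\pi$.

## 5. Proofs

### 5.1. Proof of Theorem 3.2

The following lemma is a form of the classical disconjugacy argument [10, 13]. We include a proof because we need the constant and the factorization.

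**Lemma 5.1.** *Let $J$ be an open interval of length $\pi/L$ with midpoint $t_0$. Let $H:J\to\mathbb R^{r\times r}$ be measurable, with*

$$
\|H\|\le L,\qquad H_{j,j+1}>0,\qquad H_{jk}=0\ \text{ for }k>j+1.
$$

*Suppose that $\dot z=H(t)z+\sigma(t)u_r$, where $\sigma$ is bounded and measurable.*

1. *If $\sigma>0$ on $J$ or $\sigma<0$ on $J$, then $z_1$ has at most $r$ zeros. If it has exactly $r\ge2$ zeros, then $z_2\ne0$ at each of them.*
2. *If $\sigma\equiv0$ and $z\not\equiv0$, then $z_1$ has at most $r-1$ zeros.*

**Proof.** Let $\dot\Phi=H\Phi$ with $\Phi(t_0)=I$. For $v\ne0$, the unit vector $\Phi(t)v/\|\Phi(t)v\|$ moves with speed at most $L$. Its angle with $v$ is thus less than $\pi/2$ on $J$, so $v^T\Phi(t)v>0$. Consequently all leading principal submatrices of $\Phi(t)$ are nonsingular.

We can therefore write $\Phi=\Lambda U$, where $\Lambda$ is lower triangular and $U$ is upper triangular with unit diagonal. Both factors are locally Lipschitz. Since $\Lambda(t_0)=I$, the diagonal of $\Lambda$ is positive. Differentiation gives

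$$
\Lambda^{-1}H\Lambda-\Lambda^{-1}\dot\Lambda=\dot UU^{-1}.
$$

The right-hand side is strictly upper triangular, while the left-hand side vanishes above the first superdiagonal. Hence $w=\Lambda^{-1}z$ satisfies

$$
\dot w_j=\frac{\Lambda_{j+1,j+1}}{\Lambda_{jj}}H_{j,j+1}\,w_{j+1}\quad(j<r),\qquad \dot w_r=\frac{\sigma}{\Lambda_{rr}}.\tag{3}
$$

The functions $w_1$ and $z_1$ have the same zeros. Strictly between two zeros of $w_j$ there is a zero of $w_{j+1}$, since otherwise $w_j$ would be strictly monotone there.

In the first case $w_r$ is strictly monotone, so $w_j$ has at most $r+1-j$ zeros. If $w_1$ has $r$ zeros, then all zeros of $w_2$ lie strictly between consecutive ones. At a zero of $w_1$ we thus have $z_2=\Lambda_{22}w_2\ne0$.

In the second case, let $k$ be the largest index with $w_k\not\equiv0$. Then $w_k$ is a nonzero constant, and $w_1$ has at most $k-1$ zeros. ∎

We now prove the theorem. The linear parts of $\eta_{1,0},\dots,\eta_{1,r-1}$ are independent, so these functions have a common zero. We move the origin to such a point; for a linear system no translation is needed. By (M1),

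$$
\eta_{i,j}(0)=0\qquad(i=1,2,\ \ 0\le j<r).\tag{4}
$$

Also by (M1), the spaces $V_j=\operatorname{span}\{c,A_i^Tc,\dots,(A_i^T)^{j-1}c\}$ with $j\le r$ do not depend on $i$. Put $V_0=\{0\}$. Since $M$ has positive diagonal, the Gram–Schmidt process yields the same orthonormal vectors $v_1,\dots,v_r$ for both modes:

$$
(A_i^T)^{j-1}c\in\gamma_{ij}v_j+V_{j-1},\qquad\gamma_{ij}>0.
$$

It follows that $A_i^Tv_j\in(\gamma_{i,j+1}/\gamma_{ij})v_{j+1}+V_j$ for $j<r$. Moreover, $A_i^TV_r\subseteq V_r$. With $Q=[v_1\ \cdots\ v_r]$ and $H_i=Q^TA_iQ$, we get $Q^TA_i=H_iQ^T$. Both $H_i$ satisfy the hypotheses of Lemma 5.1, and so do their convex combinations.

By (4), $e_i$ is orthogonal to $V_{r-1}$. Thus $Q^Te_i=\sigma_iu_r$, where $\gamma_{ir}\sigma_i=\eta_{i,r}(0)$. The last row of (M1), evaluated at the origin, shows that $\sigma_1$ and $\sigma_2$ are both positive, both negative, or both zero. They are zero for a linear system.

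Along a solution $x$, the velocity is a measurable convex combination of the two vector fields. Hence $z=Q^Tx$ satisfies an equation as in Lemma 5.1, and $y=\|c\|z_1$. The lemma gives the asserted bounds unless $\sigma_1=\sigma_2=0$ and $z\equiv0$ on the interval. In that case $\eta_{1,0},\dots,\eta_{1,r}$ vanish along $x$. By (M2), we have $\dot x=A_1x+e_1$ and $y=0$ throughout the interval, so there are no switching times. ∎

### 5.2. Proof of Theorem 3.1

By rescaling time, we may assume that $L=1$.

#### 5.2.1. Structure of the system

In either mode of (2) and for $0\le j\le n$, the function $\eta_{i,j}$ is a positive multiple of $x_{j+1}$ plus a linear combination of $x_1,\dots,x_j$. Therefore (M1) holds with $r=n$. The premise of (M2) never holds, since $x_{n+1}=-1$. Moreover,

$$
\|A_1\|\le\max_k\omega_k+\delta,\qquad\|A_2\|=1.\tag{5}
$$

To obtain a linear system, treat $x_{n+1}$ as a state with zero derivative. Then (5) remains valid and $r=n+1$. The functions $\eta_{2,0},\dots,\eta_{2,n}$ span all linear forms, so $M$ can be extended by a last row with diagonal entry one. The premise of (M2) now holds only at the origin. This linear system is therefore matched, and it suffices to construct the solution in the affine case.

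Write $p=(x_1,x_3,\dots,x_{n-1})$ and $q=(x_2,x_4,\dots,x_n)$, and let $R$ be the map that changes the sign of $q$. Both modes are reversible: if $x(t)$ solves one of them, so does $Rx(-t)$. Following the usual method for reversible systems [4], we look for a solution that meets $\{q=0\}$ twice.

#### 5.2.2. The long arc

Fix a small $\alpha\in(0,1/5)$ and put

$$
Y(t)=\frac{t^{n-2}(\alpha^2-t^2)}{n!},\qquad x^0=(Y,Y',\dots,Y^{(n-1)}).
$$

Since $Y^{(n)}=-1$, the function $x^0$ solves the equation of mode 2. The only nonzero entry of $x^0(0)$ is $x^0_{n-1}(0)$. The point $X^0=x^0(\alpha)$ has entries

$$
X^0_{j+1}=-\frac{j!}{n!}\left[\binom nj-\binom{n-2}j\right]\alpha^{n-j},\qquad0\le j<n.
$$

The first is zero and the others are negative. Hence

$$
(X^0_{2k-1},X^0_{2k})=-\varrho_k(\sin\theta_k,\cos\theta_k),\qquad\varrho_k>0,\quad\theta_1=0,\quad0\le\theta_k=O(\alpha).
$$

Take $\alpha$ so small that all $\theta_k\le\pi/4$. Define $\omega_k^0=1-2\theta_k/\pi\in[1/2,1]$ and the box $\mathcal B=\prod_k[\omega_k^0-\alpha,\omega_k^0+\alpha]$.

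Let $\chi(s;X,\omega,\delta)$ be the solution of mode 1 starting at $X$. For $X=X^0$ and $\delta=0$, its $k$th pair of coordinates is

$$
-\varrho_k\big(\sin(\theta_k+\omega_ks),\ \cos(\theta_k+\omega_ks)\big).
$$

At $s=\pi/2$ and $\omega=\omega^0$, its $q$-part vanishes. The derivative of this $q$-part with respect to $\omega$ is the invertible matrix $\operatorname{diag}(\pi\varrho_k/2)$. For the same parameters, the function $\chi_1(s)/s=-\varrho_1(\sin s)/s$ is bounded above by a negative constant on $(0,\pi/2]$. This last property persists under small changes of $(X,\omega,\delta)$ with $X_1=0$.

By the implicit function theorem, we can fix $\delta\in(0,\alpha)$, a neighborhood $\mathcal U$ of $X^0$ in $\{x_1=0\}$, and a continuous map $\Omega:\mathcal U\to\mathcal B$ with the following property. For every $X\in\mathcal U$, the arc $\chi(\,\cdot\,;X,\Omega(X),\delta)$ satisfies

$$
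\chi_2(0)<0,\qquad\chi_1<0\ \text{ on }(0,\pi/2],\qquad q=0\ \text{ at }s=\pi/2.\tag{6}
$$

#### 5.2.3. The burst

We prescribe the switching times and then solve for the initial state. For $0<\nu<\alpha/m$, put $t_j=j\nu$ for $0\le j<m$ and $t_m=\alpha$. On $t_{j-1}<|t|<t_j$, use mode 2 if $m-j$ is even and mode 1 if $m-j$ is odd. For $|t|>\alpha$, use mode 1.

For each $\omega\in\mathcal B$, this schedule defines a time-varying affine equation. Lemma 5.1 applies to it with $r=n$, norm bound $2$, $J=(-\pi/4,\pi/4)$ and $\sigma(t)\in\{-1,-\delta\}$. The schedule is even, so every solution with $q(0)=0$ satisfies $x(-t)=Rx(t)$. We impose

$$
q(0)=0,\qquad x_1(t_1)=\dots=x_1(t_m)=0.\tag{7}
$$

These are $m$ linear equations for $p(0)\in\mathbb R^m$. A solution of the corresponding homogeneous problem has $x_1=0$ at the $n$ points $\pm t_1,\dots,\pm t_m$, so it vanishes by part 2 of Lemma 5.1. Thus (7) determines a unique solution $x=x^{\nu,\omega}$, which depends continuously on $\omega$.

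By part 1 of the lemma, these $n$ points are the only zeros of $x_1$ in $J$, and $x_2\ne0$ at each of them. Since $\dot x_1$ is a positive multiple of $x_2$ in both modes, all of them are transversal sign changes.

We claim that

$$
x^{\nu,\omega}(\alpha)=X^0+O(\nu)\quad\text{as }\nu\to0,\text{ uniformly in }\omega\in\mathcal B.\tag{8}
$$

In the proof, implied constants may depend on $n$, $\alpha$ and $\delta$. Put $\Delta=\nu(1+\|x(0)\|)$.

On $[-\alpha,\alpha]$, the matrix $\Phi$ in Lemma 5.1 satisfies $\|\Phi-I\|\le e^{2/5}-1<1/2$. Hence $\Lambda$ and $\Lambda^{-1}$ are uniformly bounded there. By (3), $w$ has Lipschitz constant $O(1+\|x(0)\|)$. The function $w_1$ has $n-2$ zeros in $[-t_{m-1},t_{m-1}]$, so each of $w_1,\dots,w_{n-2}$ has a zero in that interval. Since $w(0)=x(0)$, we obtain

$$
x_j(0)=O(\Delta)\quad(j\le n-2).
$$

Also $x_n(0)=0$ by (7). Put $\vartheta=x_{n-1}(0)-x^0_{n-1}(0)$. Within $[0,\alpha]$, mode 1 is used for less than $m\nu$ time units. Comparison with mode 2 therefore gives

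$$
x(\alpha)=X^0+\vartheta\,e^{\alpha A_2}u_{n-1}+O(\Delta).
$$

The first entry of this relation reads $0=\vartheta\alpha^{n-2}/(n-2)!+O(\Delta)$. Thus $\vartheta=O(\Delta)$ and $x(0)=x^0(0)+O(\Delta)$. For small $\nu$, this bounds $\|x(0)\|$. Hence $\Delta=O(\nu)$, and (8) follows.

#### 5.2.4. Closing the orbit

By (8), we can fix $\nu$ such that $x^{\nu,\omega}(\alpha)\in\mathcal U$ for all $\omega\in\mathcal B$. The continuous map $\omega\mapsto\Omega(x^{\nu,\omega}(\alpha))$ sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point $\omega$.

Consider the corresponding function $x$. By (6), $x_2(\alpha)<0$, so $x_1>0$ on $(t_{m-1},t_m)$. The sign of $x_1$ and the scheduled mode both alternate at $t_1,\dots,t_{m-1}$. Furthermore, $x_1<0$ on $(\alpha,\alpha+\pi/2]$. On $[-\alpha-\pi/2,\alpha+\pi/2]$, the schedule thus selects exactly the mode required by (1).

Since $q(\alpha+\pi/2)=0$, the values of $x$ at the two endpoints agree. Its periodic extension is a solution of period $\pi+2\alpha$, and its $n$ crossings in that period lie in $[-\alpha,\alpha]$.

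Finally, divide both vector fields by $1+2\alpha$. By (5), the new matrices have norm at most one. The period becomes $(1+2\alpha)(\pi+2\alpha)$, and the burst has length $2\alpha(1+2\alpha)$. Choosing $\alpha$ sufficiently small at the outset completes the proof. ∎

### 5.3. Proof of Theorem 4.1

Throughout this subsection, $C$ denotes absolute constants and $\|\cdot\|_\infty$ is the maximum norm on $[0,T]$. We may assume that $L=1$. We will show that, for $T\ge2$, the number of switching times in $(0,T)$ is at most

$$
C(n+T\log^3T).\tag{9}
$$

This implies the theorem. For $T\le n+1$, apply (9) with $\max\{T,2\}$. For larger $T$, cover the interval by $O(T/(n+1))$ open intervals of length $n+1$.

Move the origin so that $f=0$. Continuity then gives $e_1=e_2=e$ and $A_2-A_1=2bc^T$ for some $b$. With $A=(A_1+A_2)/2$, the system becomes $\dot x=Ax+e+b|y|$, where $\|A\|\le1$ and $\|b\|\|c\|\le1$. Therefore

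$$
y(t)=y_0(t)+\int_0^tg(t-s)|y(s)|\,ds.\tag{10}
$$

Here $y_0$ is the output of $\dot x=Ax+e$ with the same initial state, and $g(\zeta)=c^Te^{\zeta A}b$. Both are entire functions, with $|g(\zeta)|\le e^{|\zeta|}$ and $\|y_0\|_\infty\le e^T\|y\|_\infty$. If $y\equiv0$ on $[0,T]$, there are no switching times in $(0,T)$, so assume otherwise.

Zeros of an entire function can be counted by dividing them out and applying the maximum principle. Although $y$ need not be analytic, we will obtain a substitute for this principle by interpolating in (10).

#### 5.3.1. Two auxiliary lemmas

The first lemma is a standard consequence of Tijdeman's growth estimate [20].

**Lemma 5.2.** $\max_{|\zeta|\le4T}|y_0(\zeta)|\le e^{C(n+T)}\|y_0\|_\infty$.

**Proof.** Adjoining a constant state gives $y_0(\zeta)=\tilde c^Te^{\zeta\tilde A}\tilde x$, where $\tilde A$ has eigenvalues $\mu_1,\dots,\mu_{n+1}$ in the closed unit disc. Let $\mathcal M(v)=\max_{|\zeta|\le v}|y_0(\zeta)|$. Newton's interpolation formula and the Hermite–Genocchi bound for divided differences give

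$$
e^{\zeta\tilde A}=\sum_{k=0}^na_k(\zeta)\prod_{j=1}^k(\tilde A-\mu_jI),\qquad|a_k(\zeta)|\le\frac{|\zeta|^ke^{|\zeta|}}{k!}.
$$

By Cauchy's estimate, $|\tilde c^T\tilde A^j\tilde x|\le j!\,v^{-j}\mathcal M(v)$. Hence

$$
\Big|\tilde c^T\prod_{j=1}^k(\tilde A-\mu_jI)\tilde x\Big|\le\sum_{j=0}^k\binom kj\frac{j!}{v^j}\mathcal M(v)\le\frac{k!\,e^v}{v^k}\mathcal M(v).
$$

It follows that $\mathcal M(2v)\le2^{n+1}e^{3v}\mathcal M(v)$. The two-constants theorem [14] on $\{|\zeta|<8T\}\setminus[0,T]$ gives $\mathcal M(4T)\le\|y_0\|_\infty^\theta\mathcal M(8T)^{1-\theta}$. By scaling, $\theta\in(0,1)$ is an absolute constant. Combining the two inequalities with $v=4T$ proves the lemma. ∎

The second lemma selects a subset of the zeros that is dense at every scale around each of its points.

**Lemma 5.3.** *Let $K\ge1$ and $T\ge2$, and let $Z_0\subset[0,T]$ be finite. By deleting at most $CKT\log(KT)$ points, one obtains a set $Z$ such that*

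$$
\#\big(Z\cap[z-v,z+v]\big)\ge Kv\qquad(z\in Z,\ 0<v\le4T).\tag{11}
$$

**Proof.** Consider half-open dyadic intervals with lengths $\Delta\in[1/(2K),4T]$. Whenever one of them contains at least one but fewer than $2K\Delta$ of the remaining points, delete those points. Continue until no such interval is left.

Each interval is emptied at most once. The intervals of one length account for at most $2K\Delta(T/\Delta+1)\le10KT$ deletions, and there are at most $C\log(KT)$ lengths. For $v\ge1/K$, (11) follows by considering the dyadic interval that contains $z$ and has length in $(v/2,v]$. For smaller $v$, the point $z$ itself suffices. ∎

#### 5.3.2. The weight

Fix the constants

$$
\lambda=1233,\quad a=2e^{\lambda+406},\quad\beta=a(1+\log\lceil T\rceil),\quad B=\beta+1+a^2,\quad K=24B^2.
$$

Then $\beta\le C\log T$ and $K\le C\log^2T$. Let $Z_0$ be any finite set of switching times in $(0,T)$, and obtain $Z$ from Lemma 5.3. At most $CT\log^3T$ points have been deleted. To prove (9), it is thus enough to show that

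$$
\#Z\le C(n+\beta T).\tag{12}
$$

Assume that $Z\ne\emptyset$, and define

$$
\Pi(\zeta)=\prod_{z\in Z}(\zeta-z),\qquad\ell(s)=\log|\Pi(s)|,\qquad\rho(s)=-\frac1{\ell''(s)}=\Big(\sum_{z\in Z}(s-z)^{-2}\Big)^{-1}.
$$

Extend $\rho$ continuously by $\rho=0$ on $Z$. Let $s\in[-T,2T]\setminus Z$ and $d=\operatorname{dist}(s,Z)$. By (11), at least $Kd$ points of $Z$ lie within distance $2d$ of $s$. Therefore

$$
\rho(s)\le\frac{4d}K,\qquad|\rho'(s)|\le\frac{2\rho(s)}d\le\frac8K.\tag{13}
$$

The vertical growth of $\Pi$ is measured by

$$
V(s,\tau)=\log\frac{|\Pi(s+i\tau)|}{|\Pi(s)|}=\frac12\sum_{z\in Z}\log\Big(1+\frac{\tau^2}{(s-z)^2}\Big).
$$

If $|\tau|\le d$, then $V\ge\tau^2/(4\rho(s))$. If $d\le|\tau|\le4T$, then at least $K|\tau|$ points lie within distance $2|\tau|$ of $s$, so $V\ge\frac12K|\tau|\log\frac54\ge K|\tau|/10$. For $|\tau|\le4T$ and $0\le k\le K/10$, we obtain

$$
V(s,\tau)\ge\min\Big\{\frac{\tau^2}{4\rho(s)},\frac{K|\tau|}{10}\Big\}\ge k|\tau|-k^2\rho(s).\tag{14}
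$$

Now put

$$
\psi(s)=5\int_0^s\operatorname{sgn}\ell'(v)\,dv,\qquad W=|\Pi|e^\psi,\qquad S=\sup_{[0,T]\setminus Z}\frac{|y|}W.
$$

The function $y$ is Lipschitz and vanishes on $Z$, and the zeros of $\Pi$ are simple. Hence $0<S<\infty$. We will prove that

$$
\frac{|y(t)|}{W(t)}\le\Big(\frac12+e^{C(n+\beta T)}3^{-\#Z}\Big)S\qquad(t\in[0,T]\setminus Z).\tag{15}
$$

Taking the supremum over $t$ then gives (12).

#### 5.3.3. An interpolation formula

Fix $t\in[0,T]\setminus Z$, and suppose first that $\ell'(t)\ge0$. Put $\rho_0=\rho(t)$ and $D=K\rho_0/16$. By (13), $D\le\operatorname{dist}(t,Z)/4$, and for $s\in[-T,2T]$ we have

$$
\frac{\rho_0}2\le\rho(s)\le\frac{3\rho_0}2\ \text{ if }|s-t|\le D,\qquad\rho(s)\le\frac{24|s-t|}K\ \text{ if }|s-t|\ge D.\tag{16}
$$

To localize near $t$, we use a product of functions $\operatorname{sinc}\zeta=(\sin\zeta)/\zeta$, in the manner of Ingham [8]:

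$$
P(\zeta)=\prod_{j=1}^{\lceil T\rceil}\operatorname{sinc}\frac{a\zeta}{D+j},\qquad\varphi(\zeta)=e^{-\lambda(\zeta-t)}P(\zeta-t).
$$

For real $\xi$ and $\tau$,

$$
\log|P(\xi+i\tau)|\le\min\{\beta|\tau|,\ a^2\tau^2/D\},\tag{17}
$$

$$
|P(\xi+i\tau)|\le(2/a)^{|\xi|-1}e^{\beta|\tau|}\qquad(D\le|\xi|\le T).\tag{18}
$$

Indeed, (17) follows from $|\operatorname{sinc}\zeta|\le\cosh(\operatorname{Im}\zeta)$, together with $\sum_j(D+j)^{-1}\le\beta/a$ and $\sum_j(D+j)^{-2}\le1/D$. For (18), apply $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}/|\zeta|$ to the factors with $j\le|\xi|$. Their arguments have modulus at least $a/2$.

To each $s\in[0,T]\setminus(Z\cup\{t\})$ we assign a point $\kappa(s)$. If $|s-t|>D$, put $\kappa(s)=s$. Otherwise put $\kappa(s)=t+h(s)$, where

$$
h(s)=\begin{cases}\rho_0+(t-s)/3&\text{if }s<t,\\\max\{\rho_0,\ s-t\}&\text{if }s>t.\end{cases}
$$

Since $h(s)\le D$, no point of $Z$ lies between $s$ and $\kappa(s)$. The point $t$ lies between them exactly when $t-D\le s<t$. Let $\Gamma_s$ be the positively oriented boundary of $\{|\zeta|<4T,\ \operatorname{Re}\zeta>\kappa(s)\}$.

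Consider the linear functional

$$
\mathcal L(v)=\frac{v(t)}{\Pi(t)}+\sum_{z\in Z}\frac{\varphi(z)v(z)}{(z-t)\Pi'(z)}.
$$

For entire $v$, this is the sum of the residues of $\varphi v/((\zeta-t)\Pi)$. Apply $\mathcal L$ to (10), written as

$$
y=y_0+\int_0^Tg(\cdot-s)\mathbf 1_{(s,\infty)}(\cdot)\,|y(s)|\,ds.
$$

On $Z\cup\{t\}$, the indicator agrees with $\mathbf 1_{(\kappa(s),\infty)}$, except at $t$ when $t-D\le s<t$. The residue theorem therefore gives

$$
\begin{aligned}
\frac{y(t)}{\Pi(t)}={}&\frac1{\Pi(t)}\int_{\max\{0,t-D\}}^tg(t-s)|y(s)|\,ds+\frac1{2\pi i}\oint_{|\zeta|=4T}\frac{\varphi(\zeta)y_0(\zeta)}{(\zeta-t)\Pi(\zeta)}\,d\zeta\\
&+\int_0^T\frac{|y(s)|}{2\pi i}\oint_{\Gamma_s}\frac{\varphi(\zeta)g(\zeta-s)}{(\zeta-t)\Pi(\zeta)}\,d\zeta\,ds.
\end{aligned}\tag{19}
$$

#### 5.3.4. Estimates

Multiply (19) by $e^{-\psi(t)}$, so that its left-hand side has modulus $|y(t)|/W(t)$. There are three kinds of contributions on the right.

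*The real integral.* Since $\ell''<0$ and $\ell'(t)\ge0$, we have $\ell'>0$ on $[t-D,t)$. Thus $W(s)\le W(t)e^{-5(t-s)}$ there. The first term contributes at most $S\int_0^\infty e^{-4v}dv=S/4$.

*The circle and the circular arcs.* For $|\zeta|=4T$, we have

$$
|\zeta-t|\ge3T,\quad|\Pi(\zeta)|\ge(3T)^{\#Z},\quad|\varphi(\zeta)|\le e^{(5\lambda+4\beta)T},\quad|g(\zeta-s)|\le e^{5T}.
$$

Moreover, $|\psi|\le5T$ on $[0,T]$ and $\|y\|_\infty\le ST^{\#Z}e^{5T}$. By Lemma 5.2, all circular parts together contribute at most $e^{C(n+\beta T)}3^{-\#Z}S$.

*The vertical segments.* Write $\xi=s-t$ and $\kappa=\kappa(s)$. These segments contribute at most

$$
\frac S{2\pi}\int_0^T\!\!\int_{-4T}^{4T}\frac{E(s,\tau)}{|\kappa-t+i\tau|}\,d\tau\,ds,\tag{20}
$$

where

$$
E(s,\tau)=|\varphi(\kappa+i\tau)|\exp\big(5|\xi|+\ell(s)-\ell(\kappa)+|\kappa-s|+|\tau|-V(\kappa,\tau)\big).
$$

Suppose that $|\xi|>D$, so that $\kappa=s$. By (14) with $k=B$ and by (16), $V(s,\tau)\ge B|\tau|-|\xi|$. Together with (18) and the choice of $a$ and $B$, this yields

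$$
E(s,\tau)\le\frac a2\,e^{-400|\xi|-a^2|\tau|}.\tag{21}
$$

Suppose next that $|\xi|\le D$, and write $h=h(s)$. By (16), $-2/\rho_0\le\ell''\le-2/(3\rho_0)$ on $[t-D,t+D]$. We claim that

$$
\ell(s)-\ell(\kappa)\le2\rho_0.\tag{22}
$$

For $s<t$, Taylor's formula and $\ell'(t)\ge0$ give

$$
\ell(s)\le\ell(t)-\frac{\xi^2}{3\rho_0},\qquad\ell(\kappa)\ge\ell(t)-\frac{h^2}{\rho_0}.
$$

Since $h^2\le2\rho_0^2+2\xi^2/9$, (22) follows. For $t<s\le t+\rho_0$, it follows from $\ell'\ge-2$ on $[t,t+\rho_0]$. For larger $s$, we have $\kappa=s$.

By (14) and (16), $V(\kappa,\tau)\ge\min\{\tau^2/(6\rho_0),K|\tau|/10\}$. Since $K\ge192a^2$ and $K\ge20\beta$, (17) gives

$$
\log|P(h+i\tau)|\le V(\kappa,\tau)/2.
$$

Taking $k=4$ in (14), we also get $V(\kappa,\tau)/2\ge2|\tau|-12\rho_0$. Finally, $\rho_0\le h$, $|\xi|\le3h$ and $|\kappa-s|\le4h$. Combining these estimates with (22), we obtain

$$
E(s,\tau)\le e^{(15+2+4+12-\lambda)h-|\tau|}=e^{-1200h-|\tau|}\le e^{-400|\xi|-|\tau|}.\tag{23}
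$$

In this case the denominator in (20) is at least $|\xi+i\tau|/3$.

Since $|\xi+i\tau|\ge\sqrt{2|\xi\tau|}$, we have for every $k>0$

$$
\frac1{2\pi}\iint_{\mathbb R^2}\frac{e^{-400|\xi|-k|\tau|}}{|\xi+i\tau|}\,d\tau\,d\xi\le\frac{\sqrt2}{20\sqrt k}.
$$

By (21) and (23), the quantity (20) is therefore at most $(\frac12+3)\frac{\sqrt2}{20}S<S/4$. Adding the three contributions proves (15) when $\ell'(t)\ge0$.

If $\ell'(t)<0$, reflect the construction about $t$. That is, take $\varphi(\zeta)=e^{\lambda(\zeta-t)}P(\zeta-t)$, and put $\kappa(s)=t-h(2t-s)$ for $|s-t|\le D$. The first integral in (19) then runs over $[t,\min\{T,t+D\}]$ and has the opposite sign. On this interval $W(s)\le W(t)e^{-5(s-t)}$, and all remaining estimates hold with left and right exchanged. This proves (15) for every $t$, and hence (12) and (9). ∎

## 6. Conclusions

We have determined how far the Zeno-freeness theorem of [19] can be made quantitative in terms of the dimension and the matrix norms. Under its hypotheses, the maximal number of switchings in an open interval of length $T$ is exactly $n\lceil LT/\pi\rceil$ for affine systems of even dimension. It is exactly $(n-1)\lceil LT/\pi\rceil$ for linear systems of odd dimension. Periodic solutions attain both values. Continuity reduces the long-run rate to $O(L\log^3(n+1))$, whereas no bound in terms of $n$, $L$ and $T$ exists for three affine modes.

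Two questions remain open. The first is the exact count in dimensions of the other parity, where the coefficients in our bounds differ by one. The second is whether the logarithm in Theorem 4.1 can be removed. It would also be of interest to extend the bounds to solutions with sliding segments in the sense of [5], counting each such segment as a single arc.
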